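\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\EFA}{\textup{\textsc{EFA-IP}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}

\title{ETH-Tight Bounds for Envy-free Allocations\\ with and without Individual Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For many fairness notions, a fair allocation of $m$ indivisible goods can be found in time $2^{O(m)}$, up to polynomial factors. We show that envy-freeness is an exception. Under the Exponential Time Hypothesis (ETH), deciding whether agents with additive valuations have a complete envy-free allocation takes time $m^{\Omega(m)}$, and time $n^{\Omega(m)}$ when the number of agents is at most a constant $n$. Exhaustive search is therefore optimal up to a constant in the exponent. When agents may pay each other within individual budgets, the bound $m^{\Omega(m)}$ holds even for binary valuations, which admit a single-exponential algorithm without money.

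More generally, consider $n$ agents with individual budgets and values in $\{0,\dots,V\}$, and let $r=\min\{n,m\}$. We solve the problem, up to polynomial factors, in time $2^{O(\mu)}$, where
\[
\mu=\min\{\,m\log r,\ \ m+r\log(nV/r),\ \ n^2\log(mV)\,\}.
\]
Under ETH, this exponent is optimal up to a constant factor throughout the range $\max\{n,V\}\ge m$.
\end{abstract}

\section{Introduction}

An allocation of indivisible goods is \emph{envy-free} if every agent likes her own bundle at least as much as any other. Such an allocation need not exist, and deciding whether it does is NP-hard already for two agents~\cite{LMMS}. Exact algorithms are thus expected to need exponential time, and the basic question is how large the exponent has to be.

For proportionality, max-min fairness and Nash welfare, the exponent is at most linear in the number $m$ of goods. These criteria evaluate each bundle on its own, so a dynamic program over subsets handles them in time $3^m$ times a polynomial, for any number of agents. Envy-freeness compares bundles with each other, and this argument does not apply.

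The gap is visible in recent work of Bredereck, Deltl, Inamdar, Jain and Pandey~\cite{BDIJP}. Their problem \EFA{} allows budget-balanced payments between agents, limited by individual budgets. Classical envy-freeness is the case of zero budgets. Up to polynomial factors, they solve \EFA{} in time $2^m$ for identical valuations, but need time $m^{2m}$ in general.

We show that this gap cannot be closed under ETH, even without money. We then determine how the optimal running time depends jointly on the number of agents, the number of goods and the largest value, provided that the first or the last of these is at least $m$.

\vspace{.5em}
\textbf{Related work.}
The existence problem for envy-free allocations is NP-hard for binary valuations~\cite{AGMW}. With unary values it is $W[1]$-hard in the number $n$ of agents~\cite{BBN}, and for fixed $n$ it has a pseudo-polynomial dynamic program (see, e.g.,~\cite{AHMS}). Nguyen and Rothe~\cite{NR} survey exact algorithms for fair division.

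With identical valuations, the problem is a form of bin packing. For $m$ items and $n$ bins of capacity $T$, Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW} rule out time $2^{o(m)}T^{o(n)}$ under ETH, sharpening a bound of Jansen et al.~\cite{JKMS}. Identical valuations can give neither a superexponential bound in $m$ nor an exponent quadratic in $n$. We know of no earlier bound of either kind for envy-freeness with additive valuations.

Enough money makes the problem easy~\cite{HS,BDNSV}. In particular, every instance of \EFA{} has a solution, computable in polynomial time, if each agent's budget is at least her largest value for a good. With one unit less, the problem is NP-complete~\cite[Lemma~5 and Theorem~7]{BDIJP}.

Outside fair division, lower bounds of the form $2^{\Omega(m\log m)}$ were developed by Lokshtanov, Marx and Saurabh~\cite{LMS}. They are known for channel assignment~\cite{Socala} and for graph homomorphism and subgraph isomorphism~\cite{CFGKMPS}. From this work we take the idea of storing logarithmically many bits in one choice. We also pack many small equations into the digits of one number, as in reductions to partition problems and integer programs~\cite{JLL,KPW}. Our intermediate problem is a version, with offsets, of envy-freeness along the arcs of a directed graph~\cite{BKN}.

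\vspace{.5em}
\textbf{Our contributions.}
We consider complete allocations and additive valuations with values in $\{0,\dots,V\}$. For $n,m\ge2$ and $V\ge1$, put $r=\min\{n,m\}$ and
\begin{equation}\label{eq:mu}
\mu(n,m,V)=\min\{\,m\log r,\ \ m+r\log(nV/r),\ \ n^2\log(mV)\,\}.
\end{equation}
Three simple algorithms together solve \EFA{} in time $2^{O(\mu)}$ times a polynomial (Thm~\ref{thm:upper}). Our main result is that, under ETH, no algorithm improves this exponent by more than a constant factor anywhere in the range $\max\{n,V\}\ge m$ (Thm~\ref{thm:main}). For $n\le m\le V$, the hard instances have zero budgets, so the result covers classical envy-freeness. Figure~\ref{fig:overview} lists the main consequences.

\begin{figure}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Budgets & Restriction & Optimal time & Lower bound\\
\midrule
arbitrary & $\max\{n,V\}\ge m$ & $2^{\Theta(\mu)}$ & Thm~\ref{thm:main}\\
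zero & $n\le m\le V$ & $2^{\Theta(\mu)}$ & Thm~\ref{thm:main}\\
\midrule
zero & unary values & $m^{\Theta(m)}$ & Cor~\ref{cor:eth}(a)\\
$\max_g v_a(g)-1$ & unary values & $m^{\Theta(m)}$ & Cor~\ref{cor:eth}(b)\\
arbitrary & binary valuations & $m^{\Theta(m)}$ & Cor~\ref{cor:eth}(c)\\
zero & fixed $n\ge2$, time in terms of $m$ & $n^{\Theta(m)}$ & Cor~\ref{cor:eth}(d)\\
zero & fixed $n\ge2$, pseudo-polynomial time & $(mV)^{\Theta(n^2)}$ & Cor~\ref{cor:eth}(e)\\
zero & fixed, sufficiently large $V$ & $V^{\Theta(m)}$ & Cor~\ref{cor:eth}(f)\\
\bottomrule
\end{tabular}
\caption{Running times for \EFA{} with at most $n$ agents, at most $m$ goods and values at most $V$. Polynomial factors are omitted, the constants in $\Theta(\cdot)$ are absolute, and the lower bounds assume ETH.}
\label{fig:overview}
\end{figure}

Two consequences concern the budgets. First, the jump at the budget threshold of~\cite{BDIJP} is as large as it could be: one unit separates polynomial time from $m^{\Theta(m)}$. Second, individual payments can make the problem strictly harder. Binary valuations take time $2^{O(m)}$ without money (Remark~\ref{rem:zero}), but $m^{\Theta(m)}$ with it.

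For the superexponential bounds, each good must carry many bits of a formula, although an agent sees a bundle only through a single number. We arrange the bits in a grid so that every constraint lies within one row or one column. Each row and each column becomes one large bundle, on which constraints can be checked by additive tests. The bits that a row shares with a column are packed into words, and only a constant number of goods is spent on making the two copies of a word agree.

\section{Preliminaries}

Logarithms are to base two, and $\N=\{0,1,2,\dots\}$. Let $G$ be a set of goods and $A$ a set of agents. Agent $a$ has a budget $b_a\in\N$ and an additive valuation $v_a$ with $v_a(g)\in\N$ for all $g\in G$. We write $v_{\max}$ for the largest value of a single good. Valuations are \emph{binary} if $v_{\max}\le1$, in which case $a$ \emph{approves} the goods she values at $1$.

An \emph{allocation} $(X_a)_{a\in A}$ is a partition of $G$ into possibly empty bundles. A payment vector $\mathbf p\in\mathbb R^A$ is \emph{budget-feasible} if $\sum_a p_a=0$ and $p_a\ge-b_a$ for all $a$. The allocation is \emph{envy-free} under $\mathbf p$ if $v_a(X_a)+p_a\ge v_a(X_{a'})+p_{a'}$ for all $a,a'$.

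\begin{problem}[\EFA{}~\cite{BDIJP}]\leavevmode\\
\textbf{Input:} Goods $G$ and agents $A$, with their valuations and budgets.\\
\textbf{Question:} Is some allocation envy-free under some budget-feasible payment vector?
\end{problem}

Zero budgets force $\mathbf p=0$. An instance is \emph{$(n,m,V)$-bounded} if $|A|\le n$, $|G|\le m$ and $v_{\max}\le V$. Numbers are encoded in binary unless stated otherwise, and $O^*(\cdot)$ hides factors polynomial in the input length.

We use two algorithms from~\cite[Theorems~1 and~11]{BDIJP}. The first decides in polynomial time whether suitable payments exist for a given allocation. It solves the linear program formed by the conditions above, so it needs only the budgets and the numbers $v_a(X_{a'})$. The second solves \EFA{} with $m$ goods in time $O^*(m^{2m})$.

A \emph{formula} is a CNF formula with one to three literals per clause. By the sparsification lemma~\cite{IPZ}, ETH is equivalent to the following statement: for some $\varepsilon>0$, satisfiability of formulas with $N$ clauses cannot be decided in time $O(2^{\varepsilon N})$. An instance is \emph{equivalent} to a formula if it has a solution exactly when the formula is satisfiable.

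\section{Initial Observations}

We first replace real payments by integral prices, and then derive the upper bound.

\subsection{The role of the payments}

\begin{lemma}\label{lem:prices}
An allocation is envy-free under some budget-feasible payment vector if and only if there are prices $d_a\in\N$, with average $\bar d$, such that for all $a,a'\in A$,
\begin{align}
v_a(X_a)-d_a&\ge\max\{0,\ v_a(X_{a'})-d_{a'}\},\label{eq:p1}\\
d_a&\le b_a+\bar d.\label{eq:p2}
\end{align}
\end{lemma}

\begin{proof}
Given prices, take $p_a=\bar d-d_a$. Conversely, given payments, put $P=\max_a\lfloor p_a\rfloor$ and $d_a=P-\lfloor p_a\rfloor$. Values are integral, so rounding all payments down preserves envy-freeness. Comparing with an agent of price zero gives $v_a(X_a)-d_a\ge0$. This proves~\eqref{eq:p1}. Since $\sum_a\lfloor p_a\rfloor\le0$, we have $\bar d\ge P$. Together with $\lfloor p_a\rfloor\ge-b_a$, this gives~\eqref{eq:p2}.
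\end{proof}

We call $v_a(X_a)-d_a$ the \emph{surplus} of $a$.

\subsection{Three algorithms}

\begin{theorem}\label{thm:upper}
For all $n,m\ge2$ and $V\ge1$, \EFA{} can be solved on $(n,m,V)$-bounded instances in time $O^*(2^{O(\mu(n,m,V))})$.
\end{theorem}

\begin{proof}
We give one algorithm for each term of~\eqref{eq:mu}.

\textbf{Guessing the allocation.} Test all of the at most $n^m$ allocations if $n\le m$, and use the $O^*(m^{2m})$ algorithm otherwise. This takes time $O^*(r^{2m})$.

\textbf{Guessing prices and surpluses.} In a solution as in Lemma~\ref{lem:prices}, the prices $d_a$ and surpluses $u_a$ are non-negative integers with total $\sum_a v_a(X_a)\le mV$. They vanish outside the set of at most $r$ agents with non-empty bundles. The number of candidates for $(d,u)$ is therefore at most
\[
\Bigl(\frac{\mathrm e n}{r}\Bigr)^{r}\binom{mV+2r}{2r}
\le\Bigl(\frac{\mathrm e n}{r}\Bigr)^{r}(\mathrm e V)^{2r}\Bigl(1+\frac m{2r}\Bigr)^{2r}
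=2^{O(m+r\log(nV/r))}.
\]
Fix a candidate satisfying~\eqref{eq:p2}. As in the type-based algorithm of~\cite{BDIJP}, the guess separates the constraints on different bundles. Call $S\subseteq G$ \emph{admissible} for $a$ if $v_a(S)-d_a=u_a$ and $v_{a'}(S)-d_a\le u_{a'}$ for all $a'$. An allocation satisfies~\eqref{eq:p1} with surpluses $u$ exactly when all its bundles are admissible. We compute, agent by agent, which subsets of $G$ can be split into admissible bundles for the agents considered so far. This takes time $O^*(3^m)$ per candidate.

\textbf{Tracking all bundle values.} Process the goods one at a time, and store all attainable matrices $(v_a(X_{a'}))_{a,a'}$. There are at most $(mV+1)^{n^2}$ of them. At the end, solve the linear program for each matrix.
\end{proof}

\begin{remark}\label{rem:zero}
With zero budgets, time $O^*((2V)^{O(m)})$ suffices for any number of agents. If more than $m$ agents have non-zero valuations, one of them receives nothing and is envious. Otherwise, we keep at most $m$ of the agents with zero valuation and apply Theorem~\ref{thm:upper} with $n=2m$.
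\end{remark}

\section{Lower Bounds}

We now show that bounded instances can express formulas with $\Omega(\mu)$ clauses.

\begin{theorem}\label{thm:main}
There are a constant $c>0$ and an algorithm with the following property. Its input consists of integers $n,m\ge2$ and $V\ge1$ with $\max\{n,V\}\ge m$, and a formula with at most $c\,\mu(n,m,V)$ clauses. In time polynomial in $\mu(n,m,V)$ and the input length, it outputs an equivalent $(n,m,V)$-bounded instance of \EFA{}. If $n\le m\le V$, all budgets of this instance are zero.
\end{theorem}

Consider any sequence of triples $(n_i,m_i,V_i)$ in this range that is computable in time polynomial in $i$ and has $\mu(n_i,m_i,V_i)=\Theta(i)$. A formula with $N$ clauses fits into a triple with $i=O(N)$. Hence, under ETH, instances bounded by the $i$-th triple cannot be solved in time $O^*(2^{o(\mu(n_i,m_i,V_i))})$. In this sense Theorem~\ref{thm:upper} is optimal throughout the range. The constructions also give the following explicit bounds.

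\begin{corollary}\label{cor:eth}
Under ETH, there is a constant $\delta>0$ such that \EFA{} cannot be solved in time
\begin{enumerate}
\item[(a)] $O^*(m^{\delta m})$, with zero budgets and unary values;
\item[(b)] $O^*(m^{\delta m})$, with budgets $b_a=\max_g v_a(g)-1$ and unary values;
\item[(c)] $O^*(m^{\delta m})$, with binary valuations;
\item[(d)] $O^*(n^{\delta m})$, with zero budgets and at most $n$ agents, for any fixed $n\ge2$;
\item[(e)] $O^*((m\,v_{\max})^{\delta n^2})$, with zero budgets and at most $n$ agents, for any fixed $n\ge2$;
\item[(f)] $O^*(V^{\delta m})$, with zero budgets and $v_{\max}\le V$, for any sufficiently large fixed $V$.
\end{enumerate}
\end{corollary}

Both statements are proved in Section~\ref{sec:combine}. Each construction below runs in time polynomial in the number of bits of its grid system.

\subsection{Building blocks}

\begin{definition}[Grid system]
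A \emph{$(k,h)$-grid system} is a $k\times k$ array of cells, each containing $h$ Boolean variables called \emph{bits}, together with a set of \emph{equations}. An equation names one to three bits and requires exactly one of them to be $1$. Each bit occurs in at most three equations. Rows and columns are called \emph{lines}, and each equation is assigned to a line that contains all its bits.
\end{definition}

In particular, a line has at most $3kh$ equations.

\begin{lemma}\label{lem:grid}
Let $k\ge1$ and $h\ge46$. A formula with $N\le k^2h/120$ clauses can be transformed into an equivalent $(k,h)$-grid system.
\end{lemma}

\begin{proof}
Replace the occurrences of each variable by distinct copies, joined by a cycle of implications~\cite{Tovey}. There are now at most $3N$ variables, each occurring at most three times. Create one bit per occurrence and, for each clause, an equation on the bits of its occurrences. For every two occurrences of one variable with opposite signs, create a slack bit and an equation on these three bits. A solution selects one literal from each clause and never selects two opposite literals. Thus a solution exists if and only if the formula is satisfiable. Each variable contributes at most five bits, and each bit is in at most three equations.

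For one variable after another, put all its bits into a currently least loaded row. Every row receives at most $R=15N/k+5$ bits. Next, form one group from the bits of each clause and one from each slack bit, and assign the groups to columns in turn. At any time, fewer than $k/4$ cells of a row contain more than $4R/k$ bits. A group meets at most three rows, so some column avoids all such cells in these rows, and we choose it. In the end, each cell has at most
\[
4R/k+3\le 60N/k^2+23\le h
\]
bits, and every equation lies in a line. Fill up the cells with unconstrained bits.
\end{proof}

The next tool lets us choose which comparisons between agents matter.

\begin{definition}[Offset system]
An \emph{offset system} of \emph{weight} $W$ consists of goods $G_0$, agents with additive weights $f_a\colon G_0\to\N$ such that $f_a(G_0)\le W$, and arcs $(a,a')$ between distinct agents with integer offsets $|c_{aa'}|\le W$. There is a possibly empty set of agents called \emph{guards}. Every ordered pair of distinct guards is an arc with offset $0$, no arc leads from a non-guard to a guard, and the arcs among non-guards form no directed cycle. A \emph{solution} is an allocation $(S_a)$ of $G_0$ with
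\[
f_a(S_{a'})\le f_a(S_a)+c_{aa'}\qquad\text{for every arc }(a,a').
\]
\end{definition}

\begin{lemma}\label{lem:anchor}
An offset system of weight $W$ can be transformed into an instance of \EFA{} that is solvable if and only if the system is. The instance has zero budgets, the same agents, one additional good per agent, and $v_{\max}\le3W+1$.
\end{lemma}

\begin{proof}
Let $M=2W+1$, and add an \emph{anchor} $\alpha_a$ for each agent $a$. Let $v_a$ agree with $f_a$ on $G_0$. Put $v_a(\alpha_a)=M$ and $v_a(\alpha_{a'})=M-c_{aa'}$ for each arc $(a,a')$. All other anchors are worth $0$ to $a$.

Suppose that every agent holds her own anchor. Along an arc, absence of envy is then exactly the constraint of that arc. Without an arc there is no envy, as $W<M$. It remains to show that in an envy-free allocation we may assume the anchors to be placed in this way.

Agent $a$ values the bundle containing $\alpha_a$ at $M>W$ or more, so she must hold an anchor of positive value to her. Hence every agent holds exactly one anchor. Each non-trivial cycle of the resulting permutation is a directed cycle of arcs, and so consists of guards. The anchors of guards are all worth $M$ to every guard and $0$ to everyone else. We can therefore return them to their owners without changing any bundle value.
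\end{proof}

A \emph{test} on a bundle $S$ is an inequality $f(S)\le c$, with $f$ additive and non-negative. Its \emph{size} is the larger of $c$ and the total weight of $f$. In an offset system, an agent with weights $f$ and an empty bundle enforces this test by an arc of offset $c$. A \emph{pool} is a set of goods, and different pools are disjoint.

\begin{lemma}\label{lem:tests}
Consider pools of $\kappa$ goods each.
\begin{enumerate}
\item[(a)] Suppose that all goods of $t$ pools are held by a given set of $\kappa$ agents. There is a test of size at most $(\kappa+1)^t$ that all these agents pass if and only if each of them holds exactly one good from each pool.
\item[(b)] Suppose that a bundle contains exactly one good from each of certain pools, and that each bit of $z$ given equations is a function of the good taken from one of these pools. There are two tests of size at most $\kappa4^z$ that the bundle passes if and only if all $z$ equations hold.
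\end{enumerate}
The tests have non-negative bounds and give weight only to the pools involved.
\end{lemma}

\begin{proof}
(a) Give each good of pool $\theta\in\{0,\dots,t-1\}$ the weight $(\kappa+1)^\theta$, and use the bound $c=\sum_\theta(\kappa+1)^\theta$. The total weight is $\kappa c<(\kappa+1)^t$. So all $\kappa$ agents pass if and only if each has weight exactly $c$. The claim follows from the uniqueness of representations in base $\kappa+1$.

(b) Let equation $i\in\{0,\dots,z-1\}$ have $e_i$ bits, of which $y_i$ equal $1$ and $\bar y_i$ equal $0$. Both $y_i$ and $\bar y_i$ are non-negative additive functions of the bundle, with total weight at most $3\kappa$. Use the tests
\[
\sum_i4^iy_i\le\sum_i4^i
\qquad\text{and}\qquad
\sum_i4^i\bar y_i\le\sum_i4^i(e_i-1).
\]
As $y_i+\bar y_i=e_i$, both hold if and only if the first is an equality. As $0\le y_i\le3$, this means $y_i=1$ for all $i$.
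\end{proof}

\subsection{When there are few agents}

The first construction spends two goods on each bit. It needs few agents because one agent can run tests on $k$ bundles at once.

\begin{proposition}\label{prop:agents}
Let $k\ge1$ and $h\ge46$. A formula with at most $k^2h/120$ clauses can be transformed into an equivalent $(17k,\,3k^2h,\,7k4^h)$-bounded instance with zero budgets.
\end{proposition}

\begin{proof}
Take the $(k,h)$-grid system of Lemma~\ref{lem:grid}. We build an offset system without guards. Each bit has a pool of two goods, labeled $0$ and $1$. There is one agent for each line, and an agent $o$ with zero weights. A line gives weight $1$ to each good of its own cells, and has an arc to $o$ with offset $-kh$.

We intend the row of a bit to hold the good labeled with the bit's value, and the column to hold the other good. For each cell, impose the test of Lemma~\ref{lem:tests}(a), with $\kappa=2$ and $t=h$, on its row and its column. Split the equations of each line into at most $3k$ batches of at most $h$, and impose the two tests of Lemma~\ref{lem:tests}(b) for each batch. Here a row reads a bit as the label it holds, and a column reads it as the opposite label. Adding trivial tests if needed, each line has exactly $7k$ tests, each of size at most $2\cdot4^h$.

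Add $7k$ \emph{row inspectors}. The weights of the $i$-th one are the sum, over all rows, of the weights of that row's $i$-th test. She has an arc to each row, whose offset is the bound of that test. Add $7k$ \emph{column inspectors} in the same way. The arcs are acyclic, and the system has weight $W=2k4^h$.

\noindent\textbf{Correctness.}
$(\Rightarrow)$ Given a solution of the grid system, allocate the goods as intended. Each line holds $kh$ goods of its own cells, and all other agents hold nothing. Distinct rows have disjoint pools, so the $i$-th row inspector's weight for a row's bundle is the left-hand side of that row's $i$-th test. The same holds for columns. Thus all constraints are satisfied.

$(\Leftarrow)$ In a solution of the offset system, the arcs to $o$ force each of the $2k$ lines to hold at least $kh$ goods of its own cells. There are only $2k^2h$ goods, so the lines hold nothing else, and all other agents hold nothing. Hence the inspectors enforce every test. By Lemma~\ref{lem:tests}(a), each pool is split between its row and its column, so both read the same bit. By Lemma~\ref{lem:tests}(b), these bits satisfy all equations.

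Lemma~\ref{lem:anchor} now gives an instance with $16k+1$ agents, $2k^2h+16k+1\le3k^2h$ goods and values at most $6k4^h+1$.
\end{proof}

\subsection{When there are few goods}\label{sec:goods}

We next store $w$ bits in a single good. Choosing among many goods is affordable only if the unchosen ones are used elsewhere, so we encode assignments as permutations.

Let $w\ge46$, $q=2^w$, $k=q^2$ and $T\ge1$. A \emph{word} is a triple $(i,j,\rho)$ with row $i$, column $j$ and position $\rho$, where $0\le i,j<k$ and $0\le\rho<T$. Its \emph{diagonal} is $((j-i)\bmod k,\rho)$. There are $kT$ diagonals, and each contains exactly one word of every row and every column. A \emph{labeling} gives each word a label in $\{0,\dots,k-1\}$ so that every label occurs exactly once on every diagonal.

Place a $(k/2,Tw)$-grid system in the cells with $i,j<k/2$, and split the bits of each such cell among its $T$ words, $w$ bits per word. Identify labels with pairs $(\xi,\eta)\in\F_q^2$, and elements of $\F_q$ with strings of $w$ bits. Give each row $i<k/2$ a \emph{slope} $\gamma_i\in\F_q$, using each slope for $q/2$ rows. A word in row $i<k/2$ with label $(\xi,\eta)$ \emph{decodes} to $\eta+\gamma_i\xi$.

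\begin{lemma}\label{lem:labels}
Every assignment of the bits is the decoding of some labeling.
\end{lemma}

\begin{proof}
Fix a diagonal. For each of its words that carries bits, the labels with the required decoding form an affine line in $\F_q^2$. A set of such words that uses $y\le q$ different slopes has at most $yq/2$ members. It has $y$ pairwise non-parallel affine lines available, and these cover at least $yq-\binom y2\ge yq/2$ labels. By Hall's theorem, the words can be given distinct suitable labels. Give the remaining labels to the remaining words of the diagonal.
\end{proof}

For each diagonal, we create a \emph{row pool}, a \emph{column pool} and a \emph{link pool}. Each consists of $k$ goods, labeled $0,\dots,k-1$. Suppose that there is an agent for each row, and that she holds exactly one good from every row pool. Assign the label of this good to her word on that diagonal. This defines a labeling, the \emph{row labeling}. The \emph{column labeling} is defined likewise. The link pools serve to make these two agree.

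\begin{proposition}\label{prop:goods}
Let $w\ge46$, $k=4^w$ and $s,t\ge1$. A formula with at most $k^2stw/480$ clauses can be transformed into an equivalent $(12k^2s,\,15k^2st,\,k^{4t})$-bounded instance with zero budgets.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:grid} and the pools above with $T=st$. For $0\le\Delta<k$ and $0\le\sigma<s$, the \emph{band} $(\Delta,\sigma)$ consists of the diagonals $(\Delta,\sigma t+\theta)$ with $0\le\theta<t$. We call $\theta$ the \emph{level} of such a diagonal and of its goods. A \emph{family} consists of the $t$ pools of one kind (row, column or link) in one band, so there are $3ks$ families.

The offset system has four kinds of agents. Unspecified weights are zero.
\begin{itemize}
\item \emph{Lines.} There is one agent for each of the $k$ rows and $k$ columns. She has zero weights and no outgoing arcs.
\item \emph{Links.} There is one agent $L_{i,j,\sigma}$ for all $0\le i,j<k$ and $0\le\sigma<s$. She belongs to the band $((j-i)\bmod k,\sigma)$. In all three families of this band, she gives weight $\ell k^\theta$ to the good with label $\ell$ and level $\theta$. She has arcs of offset $0$ to row $i$ and column $j$.
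\end{itemize}
Each family has $k$ \emph{holders}: the rows, the columns, or the links of its band, according to its kind.
\begin{itemize}
\item \emph{Guards.} For each family and each label, there are two guards, called \emph{twins}. Both give weight $2^\theta$ to the good of this family with this label and level $\theta$. They have arcs of offset $0$ to all other agents except the holders of the family.
\item \emph{Inspectors.} For each family, one inspector imposes the test of Lemma~\ref{lem:tests}(a) on its holders. The equations of each line are split into at most $3ks/2$ batches of at most $tw$. For each batch, two inspectors impose the tests of Lemma~\ref{lem:tests}(b) on that line, with bits obtained by decoding the labels it holds.
\end{itemize}
Guards are never holders, and no other agent has an arc to a guard. The remaining arcs respect the order inspectors, links, lines. So this is an offset system.

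\noindent\textbf{Correctness.}
$(\Rightarrow)$ Given a solution of the grid system, choose a labeling by Lemma~\ref{lem:labels}. For each word $(i,j,\sigma t+\theta)$, take the goods with its label from the three pools of its diagonal. Give them to row $i$, column $j$ and $L_{i,j,\sigma}$, respectively. Then all goods are with holders, all tests are passed, and the constraints of the links hold with equality.

$(\Leftarrow)$ Consider a solution of the offset system. Twins have the same weights and arcs to each other, so their bundles have equal weight. Disjoint sets of distinct powers of two have equal sums only if both are empty. Hence every guard's bundle has weight $0$ for her. Her arcs then show that the goods she weighs positively lie with the holders of their family. This applies to every good. In particular, the inspectors hold nothing and enforce their tests. By Lemma~\ref{lem:tests}(a), each holder of a family has exactly one good from each of its pools.

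Fix a band $(\Delta,\sigma)$. Its $k$ links share one weight function $f$. Write $R_i$ for the bundle of row $i$, and $Y_i$ for the bundle of $L_{i,(i+\Delta)\bmod k,\sigma}$. The arcs give $f(R_i)\le f(Y_i)$ for all $i$. On the other hand,
\[
\sum_i f(R_i)=\sum_{\theta<t}\sum_{\ell<k}\ell k^\theta=\sum_i f(Y_i).
\]
So $f(R_i)=f(Y_i)$ for all $i$. The digits of this number in base $k$ are the labels held at the $t$ levels. Each link therefore holds the same labels in her band as her row and, by the same argument, as her column. Thus the row and column labelings coincide. By Lemma~\ref{lem:tests}(b), their decoding satisfies all equations.

\noindent\textbf{Size.}
There are $2k$ lines, $k^2s$ links and $6k^2s$ guards. Only $k$ lines carry equations, so there are at most $3ks+3k^2s$ inspectors. This makes at most $12k^2s$ agents and, with the anchors of Lemma~\ref{lem:anchor}, at most $15k^2st$ goods. A link has total weight at most $\frac32k^{t+1}$, and a guard less than $2^t$. The tests have size at most $(k+1)^t$ or $k4^{tw}=k^{t+1}$. We may thus take $W=k^{3t}$, and then $3W+1\le k^{4t}$.
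\end{proof}

\subsection{When budgets are large}

The preceding construction remains hard one unit below the tractable budgets. We use the idea of~\cite[Theorem~7]{BDIJP} of adding agents who absorb all available money.

\begin{proposition}\label{prop:budgets}
Let $I$ be an instance from Proposition~\ref{prop:goods}, with $n$ agents and largest value $M$. By adding $n(M-1)$ agents and no goods, we can obtain an instance with budgets $b_a=\max_g v_a(g)-1$ that is solvable if and only if $I$ is.
\end{proposition}

\begin{proof}
All offsets are non-negative, so each agent's largest value is the value $M=2W+1$ of her own anchor. Fix a line $a^*$, and recall that she values only her anchor. Add $n(M-1)$ copies of $a^*$, and give every agent budget $M-1$.

$(\Rightarrow)$ Take an envy-free allocation of $I$. Let each original agent pay $M-1$, and let each copy receive $1$ and no goods. Every original agent values her bundle at $M$ or more, so she does not envy a copy. A copy values every bundle with its payment at $1$ or less.

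$(\Leftarrow)$ The holder of the anchor of $a^*$ pays at most $M-1$. So every other agent with the valuation of $a^*$ receives at least $1$. There are at least $n(M-1)$ such agents, and the at most $n$ remaining agents can pay at most $n(M-1)$ in total. All these bounds are therefore tight. After renaming identical agents, each original agent pays $M-1$ and each copy receives $1$.

The original agents are thus envy-free among themselves without payments. Moreover, $v_a(X_a)\ge M+v_a(X_{a'})$ for every original agent $a$ and every copy $a'$. In particular, each original agent holds an anchor of positive value to her, and as in Lemma~\ref{lem:anchor} we may assume that it is her own. Twins again have equal weight, so $v_a(X_a)=M$ for every guard $a$. It follows that the copies' bundles are worthless to all guards. Every good other than an anchor has positive value for some guard. Hence the copies hold nothing, and we have an envy-free allocation of $I$.
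\end{proof}

\subsection{When valuations are binary}

Without money, every agent who imposes a test needs a good of her own. With payments, agents with empty bundles can impose tests too, and there may be far more of them than goods. This lets us do without large values.

\begin{proposition}\label{prop:binary}
Let $w\ge46$, $k=4^w$ and $t\ge1$. A formula with at most $k^2tw/480$ clauses can be transformed into an equivalent $(k^6t,\,7k^2t,\,1)$-bounded instance.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:grid} and the pools of Section~\ref{sec:goods} with $T=t$. The number $D=kt$ of diagonals is even. We add a \emph{tag} for each line and for each word, $D$ \emph{ballast} goods for each of the $2k$ lines, and two goods $g_1,g_2$. In total there are $6k^2t+2k+2\le7k^2t$ goods. The pools on the \emph{side} of a line are the row pools for a row, and the column pools for a column.

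Partition the goods into nine \emph{classes}. Five of them are $\{g_1\}$, $\{g_2\}$, the word tags, the link-pool goods and the line tags. Two classes each contain half of every line's ballast. The last two each contain the row and column pools of half of the diagonals. Two pairs of classes are \emph{exempt}: $\{g_1\}$ with $\{g_2\}$, and the word tags with the link-pool goods.

The agents with positive budgets are as follows.
\begin{itemize}
\item Each line is an agent with budget $D$. She approves her tag, $g_1$, $g_2$, and all pool goods on her side.
\item An agent $o$ has budget $1$ and approves $g_1$ and $g_2$.
\item For each word $x$ and label $\ell$, an agent $(x,\ell)$ has budget $1$. She approves the tags of $x$, of its row and of its column. In the three pools of the diagonal of $x$, she approves the goods labeled $\ell$. She also approves all goods in the row and column pools of the other diagonals.
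\end{itemize}
The remaining agents are \emph{inspectors} with budget $0$. They approve the following sets.
\begin{enumerate}
\item[(I1)] Each single good, with two inspectors per good.
\item[(I2)] The union of any two classes that do not form an exempt pair.
\item[(I3)] All ballast together with $g_1$, and all ballast together with $g_2$.
\item[(I4)] For each side, all its pool goods. Also, for each side and each diagonal, the line tags together with the pool goods of this side outside this diagonal.
\item[(I5)] For each equation, one set for each violating choice of labels for the at most three words that carry its bits. The set contains the tag of the equation's line. On the side of that line, it contains the goods with the chosen labels on the diagonals of these words, and all goods on the other diagonals.
\end{enumerate}
There are at most $k^2tw$ equations, so (I5) contributes at most $k^5tw$ agents. All other agents together number less than $2k^3t$, and the total is at most $k^6t$.

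\noindent\textbf{Correctness.}
We use Lemma~\ref{lem:prices}. By~\eqref{eq:p1}, the prices sum to at most the number of goods, and by (I1) there are more agents than goods. So $\bar d<1$, and~\eqref{eq:p2} is equivalent to $d_a\le b_a$.

$(\Rightarrow)$ Choose a labeling that decodes to a solution. Give each line, at price $D$, her tag, her ballast, and the goods on her side that carry the labels of her words. Give $\{g_1,g_2\}$ to $o$ at price $1$. If word $x$ has label $\ell$, give agent $(x,\ell)$, at price $1$, the tag of $x$ and the good labeled $\ell$ in the link pool of its diagonal. All other agents receive nothing at price $0$.

Each line and $o$ have surplus $1$, and no bundle offers them more. Agent $(x,\ell)$ could gain a positive surplus only from the row of $x$, the column of $x$, or the bundle with the tag of $x$. Each of these offers her $1$ if $x$ has label $\ell$ and $0$ otherwise, which equals her own surplus. Finally, no inspector approves more goods of a bundle than its price. For (I2), a line holds at most $D/2$ goods of each class, and the two goods of a bundle of price $1$ come from an exempt pair. For (I5), a value of $D+1$ would require the equation's line to hold the violating labels. The other cases are immediate.

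$(\Leftarrow)$ Consider an allocation with prices. For each good, one of its two inspectors in (I1) does not hold it and has surplus $0$. So every non-empty bundle has price at least $1$. Consequently, all inspectors hold nothing, and every bundle $X_a$ contains at most $d_a$ goods of each set in (I1)--(I5).

A non-empty bundle of an agent with budget $1$ has price $1$, and contains a good that she approves. By (I2), it is a single good, or $\{g_1,g_2\}$, or a word tag with a link-pool good. Only inspectors approve ballast, so such a bundle contains none. All $2kD$ ballast goods therefore lie with the lines. By (I3), each line holds exactly $D$ of them, has price $D$, and holds neither $g_1$ nor $g_2$. The only agent with budget $1$ who approves $g_1$ or $g_2$ is $o$. Hence $o$ holds $\{g_1,g_2\}$ at price $1$.

This bundle offers each line a surplus of $1$, so each line holds at least $D+1$ approved goods. By the first part of (I4), these are her tag and exactly $D$ pool goods on her side. By the second part, at most $D-1$ of them lie outside any given diagonal. So she holds exactly one good from each pool on her side, and the row and column labelings are defined. By (I5), the labels held by each line satisfy the equations of that line.

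Suppose that word $x$ has label $\ell$ in either labeling. Agent $(x,\ell)$ then approves at least $D+1$ goods of the corresponding line, so her own surplus is at least $1$. She must hold two approved goods at price $1$. She approves neither $g_1$ nor $g_2$, so one of them is a word tag, and this can only be the tag of $x$. Only one agent holds this tag, so the two labelings agree on $x$. Their common decoding solves the grid system.
\end{proof}

\subsection{Combining the constructions}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\mu\le m\log m$, choosing $c$ small lets us assume that $m$ exceeds any given absolute constant. Call a quantity $y$ \emph{attainable} if formulas with up to $\Omega(y)$ clauses can be transformed into equivalent $(n,m,V)$-bounded instances in time polynomial in $y$. All hidden constants are absolute. Let $K=2^{368}$.

\smallskip
\noindent\emph{Claim 1. If $n\le m\le V$, then $\mu_1=\min\{m,n^2\log V\}$ is attainable with zero budgets.}

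For $n\ge17$, apply Proposition~\ref{prop:agents} with
\[
h=\bigl\lfloor\min\{m/3,\tfrac14\log V\}\bigr\rfloor\ge46,
\qquad
k=\min\bigl\{\lfloor n/17\rfloor,\lfloor\sqrt{m/(3h)}\rfloor\bigr\}\ge1.
\]
Then $17k\le n$ and $3k^2h\le m$. Both $7k$ and $4^h$ are at most $\sqrt V$, and $k^2h=\Theta(\mu_1)$.

For $n<17$, we have $\mu_1=\Theta(\min\{m,\log V\})$, and the usual reduction to \textsc{Partition} suffices. Take a $(1,h)$-grid system with $h$ a small constant multiple of $\mu_1$, and number its equations from $0$. Each bit becomes a good of value $\sum4^i$, summed over the equations $i$ containing it. Let $\Sigma$ be the total value of these goods, and let $\tau\le\Sigma$ be the sum of $4^i$ over all equations. Solutions correspond to subsets of value $\tau$. Add two goods of values $2\Sigma-\tau$ and $\Sigma+\tau$. Two agents with this common valuation have an envy-free allocation if and only if such a subset exists. There are $h+2$ goods, of value at most $2\cdot4^{3h}$.

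\smallskip
\noindent\emph{Claim 2. If $K\le n\le m$ and $V\ge K$, then $\mu_2=\min\{m\log n,n\log V\}$ is attainable with zero budgets.}

Apply Proposition~\ref{prop:goods} with $w=\lfloor\frac18\log\min\{n,V\}\rfloor\ge46$ and
\[
s=\Bigl\lfloor\frac n{15k^2}\Bigr\rfloor,
\qquad
t=\min\Bigl\{\Bigl\lfloor\frac mn\Bigr\rfloor,\Bigl\lfloor\frac{\log V}{8w}\Bigr\rfloor\Bigr\}.
\]
As $k^2\le\sqrt n$ and $8w\le\log V$, we have $s,t\ge1$. The instance has at most $n$ agents and $nt\le m$ goods, and its values are at most $k^{4t}=2^{8wt}\le V$. Using $n\le m$, we get
\[
k^2stw=\Theta\bigl(\min\{m\log n,\ m\log V,\ n\log V\}\bigr)=\Theta(\mu_2).
\]

\smallskip
\noindent\emph{Claim 3. If $n\ge m$, then $\mu_3=m+m\log\min\{m,n/m\}$ is attainable.}

Let $y=\min\{m,n/m\}$, and apply Proposition~\ref{prop:binary}. If $y\ge K$, take $w=\lfloor\frac18\log y\rfloor$ and $t=\lfloor m/(7k^2)\rfloor$. Then $k^4\le y$, so $t\ge1$ and $k^6t\le ym\le n$. If $y<K$, take $w=46$ and $t=\lfloor m/k^6\rfloor$. In both cases, the instance is $(n,m,1)$-bounded and $k^2tw=\Theta(\mu_3)$.

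\smallskip
Suppose now that $n\le m\le V$. Since $\log(mV)\le2\log V$, definition~\eqref{eq:mu} gives
\[
\max\{\mu_1,\mu_2\}\le\mu\le2\mu_1+\mu_2.
\]
If $n\ge K$, use whichever of Claims~1 and~2 gives more. If $n<K$, then $\mu_2\le\mu_1\log K$, and Claim~1 suffices. In both cases the budgets are zero.

Otherwise, $n\ge m$. Here the third term of~\eqref{eq:mu} is at least the first, so
\[
\mu=\Theta\bigl(\mu_3+m\log\min\{m,V\}\bigr).
\]
The first summand is attainable by Claim~3. The second is $O(m)$ if $V<K$. If $V\ge K$, it is attainable by Claim~2 applied to $(m,m,V)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eth}]
For (a), (c) and (d), apply Theorem~\ref{thm:main} to the triples $(m,m,m)$, $(m^2,m,1)$ and $(n,m,2^m)$. For large $m$, the values of $\mu$ are $m\log m$, $m\log m$ and $m\log n$.

For (e), use $(n,m,V)$ with $V=2^{\lceil m/n^2\rceil}$. For large $m$, we have $V\ge m$ and $\mu\ge m$, while $(mV)^{\delta n^2}$ is at most $2^{\delta m}$ times a polynomial in $m$.

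For (f), apply Claim~2 to $(m,m,V)$ with $m\ge V\ge K$, which gives $\mu_2=m\log V$. For (b), apply Claim~2 to $(m,m,m)$ and then Proposition~\ref{prop:budgets}, which adds at most $m^2$ agents.

In each case, the assumed algorithm runs in time $2^{\delta E(m)}m^{O(1)}$ on the constructed instances, where $E(m)$ is $m\log m$, $m\log n$, $m$ or $m\log V$, as appropriate. These instances express all formulas with at most $c'E(m)$ clauses, for an absolute constant $c'>0$. Given a formula with $N$ clauses, choose the least $m$ with $c'E(m)\ge N$. For large $N$, we have $E(m)\le2N/c'$. With $\delta=c'\varepsilon/3$, satisfiability would be decided in time $2^{2\varepsilon N/3}N^{O(1)}$, contradicting ETH.
\end{proof}

\section{Discussion}

Under ETH, and whenever $\max\{n,V\}\ge m$, one of three simple methods decides \EFA{} with an optimal exponent up to a constant factor: guessing the allocation, guessing prices and surpluses, or tracking all bundle values. In particular, the single-exponential algorithm for identical valuations cannot be extended to general additive valuations. For binary valuations, a single-exponential algorithm exists without money but not with individual budgets.

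Our bounds are not tight in general when both $n$ and $V$ are smaller than $m$. The most interesting open case is that of binary valuations with few agents and many goods. It is fixed-parameter tractable in $n$~\cite{BDIJP}, but the anchors in Proposition~\ref{prop:agents} need values that grow with the number of agents, so we do not know whether an exponent quadratic in $n$ is necessary there.

We have not tried to optimize constants, and those in our reductions are large. It would be interesting to find the best $\alpha$ for which envy-freeness can be decided in time $O^*(m^{\alpha m})$, perhaps under a stronger hypothesis than ETH. Another direction is to obtain corresponding bounds for chores.

\end{document}
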